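# Localization without condition numbers: which Gaussian posterior distributions can be sampled by local MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent convergence rates for Gibbs samplers in localized inverse problems rely on a bounded condition number, an assumption that fails for fine meshes and accurate observations. We determine what takes its place. To a Gaussian distribution with banded precision matrix we attach two lengths: its correlation length, and the radius of the positive semidefinite pieces from which its precision matrix can be assembled. Their sum equals, up to constants that depend only on the spatial dimension, the distance over which the best local sampler must communicate. A Gibbs sampler with shifted blocks attains this distance. For posterior distributions of local least-squares form, only the correlation length matters.

In general, however, the second length cannot be dropped. In every spatial dimension $d\ge2$ we construct Gaussian distributions whose covariance and precision matrices both have bandwidth four, but which are nearly singular to the output of every algorithm that does not communicate across about half of the domain. In one dimension, by contrast, a banded covariance implies that a single Gibbs sweep with overlapping blocks is exact.

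## 1. Introduction

Let $x$ be a field on the grid $V=\{1,\dots,n\}^d$, observed through
$$y=Hx+\text{noise},$$
with Gaussian prior and Gaussian noise. The posterior distribution is $\pi=\mathcal N(\mu,C)$, with precision matrix $\Omega=C^{-1}$ and condition number $\kappa$. Each site $v$ carries a vector $x_v$ of arbitrary finite length, for example all unknowns of a fine mesh within one cell. The total number of unknowns is $N$. Distances on $V$ are measured in the maximum norm, and a matrix has *bandwidth* $l$ if its $(v,v')$ block vanishes for $|v-v'|>l$. Unless stated otherwise, $\Omega$ has bandwidth $l$, with $1\le l<n$.

Morzfeld, Tong and Marzouk [1] proposed that such problems are tractable by MCMC, however large the domain, when correlations and conditional dependencies are both local. They proved dimension-independent rates for a block Gibbs sampler when $C$ or $\Omega$ is block-tridiagonal. Their rates tend to one as $\kappa\to\infty$, and a numerical experiment led them to suggest that a moderate condition number is necessary. Later theory covers log-concave targets, but its constants also depend on a condition number or a related convexity margin [2, 3, 4, 5].

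This leaves open whether *locality itself* makes sampling easy. The distinction matters, because $\kappa$ typically diverges as the mesh is refined or the noise is reduced, even when correlations remain short. We answer three questions.

- **(a) Can the condition number be removed?** Yes, for every posterior distribution of local least-squares form, in any spatial dimension (Section 3.1).
- **(b) Which Gaussians with banded precision matrix can be sampled locally?** Exactly those for which two explicit lengths are bounded. The Gibbs sampler is optimal among local samplers, up to constants (Section 3.2).
- **(c) Is it enough that covariance and precision are both banded?** Yes for $d=1$, and no for every $d\ge2$ (Section 3.3).

Section 2 defines the two lengths. Section 4 discusses the assumptions and earlier work, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

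## 2. Length scales of a local problem

We write $A\preceq B$ if $B-A$ is positive semidefinite. For random variables, $\|\cdot\|$ is the $L^2$ norm, and for matrices it is the operator norm.

### 2.1 Correlation length

For an integer $t\ge0$, let
$$\rho(t)=\sup\big\{\operatorname{corr}(a^Tx_A,\,b^Tx_B):\ A,B\subset V,\ \operatorname{dist}(A,B)>t,\ a,b\ne0\big\},$$
with $\rho(t)=0$ if there are no such sets. The *correlation length* $\xi$ is the smallest positive integer with $\rho(\xi)\le1/2$.

If $C$ has bandwidth $t\ge1$, then $\xi\le t$. More generally, if $C'$ is any matrix of bandwidth $t$, then $C$ and $C-C'$ have the same $(A,B)$ block, so
$$\rho(t)\le\|\Omega\|\,\|C-C'\|.\tag{1}$$
In particular, if localizing $C$ to bandwidth $t$ causes a relative error of at most $Ke^{-t/t_0}$, with $K\ge1$, then $\xi\le\lceil t_0\log(2K\kappa)\rceil$.

### 2.2 Assembly length

We call $\Omega$ *$(\tau,\gamma)$-assembled* if
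$$\Omega_0\preceq\Omega\preceq\gamma\,\Omega_0,\qquad\Omega_0=\sum_{v\in V}G_v^TG_v,\tag{2}$$
where the vector $G_vx$ involves only sites within distance $\tau$ of $v$. No bound on the matrices $G_v$ is required. The *assembly length* $\lambda$ is the smallest integer $\tau\ge l$ for which $\Omega$ is $(\tau,2)$-assembled.

Taking $\Omega_0$ to be a multiple of the identity shows that $\gamma=\kappa$ is always possible. Often one can take $\gamma=1$ and $\tau=l$, so that $\lambda=l$. We then say that $\pi$ has *local least-squares form*. This is so, after increasing $l$ to cover the stencils involved, in the following cases.

1. The prior precision is a sum of local squares, as for finite element and squared-Laplacian priors, and the observations are local with independent errors.
2. The observations are as in case 1, and we work with the whitened variables $z$ of a prior $x=\mu_0+Bz$ with $B$ banded. Such a $B$ exists whenever the prior covariance has been tapered by the self-convolution of a compactly supported function, as in [6].
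3. The grid is one-dimensional, because the Cholesky factor of $\Omega$ is then banded.

### 2.3 Range of a sampler

A Markov kernel $K$ has *range* $r$ if its transition $x\mapsto x'$ can be written as
$$x'_v=\Phi_v\big((x_u,\zeta_u)_{|u-v|\le r}\big),$$
where the $\zeta_u$ are independent of each other and of $x$. The maps $\Phi_v$ are arbitrary measurable maps and may use full knowledge of $\pi$. Neither linearity nor reversibility is required. Note that $k$ iterations of range $r$ form a kernel of range $kr$.

Let $r_*$ be the smallest range of a $\pi$-invariant kernel such that
$$\|Kf\|\le\tfrac12\|f\|\quad\text{for all mean-zero }f\in L^2(\pi).\tag{3}$$
A family of targets admits local MCMC with a dimension-independent $L^2$ contraction exactly when $r_*$ is bounded over the family.

## 3. MCMC without condition numbers

### 3.1 Convergence rate of a Gibbs sampler with shifted blocks

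Fix integers $w>l$ and $m\ge2$, and put $L=mw$. For $t\in\mathbb Z$ let $J_t=\{tw+1,\dots,tw+l\}$. For $s=0,\dots,m-1$ define the *corridors*
$$S_s=\{v\in V:\ v_i\in J_t\text{ for some }i\text{ and some }t\equiv s\ (\mathrm{mod}\ m)\}.$$
The complement of $S_s$ consists of boxes of side at most $L-l$, at mutual distance greater than $l$. These boxes are conditionally independent given $x_{S_s}$. One iteration of the sampler has two steps.

1. Choose $s$ uniformly at random.
2. Redraw every box from its conditional distribution given $x_{S_s}$.

For fixed $L$ and a fixed number of unknowns per site, the cost of an iteration is linear in $N$.

**Theorem 3.1.** *Suppose $\Omega$ is $(\tau,\gamma)$-assembled with $\tau\ge l$. Let $w\ge\xi+\tau$, and suppose*
$$\beta:=\frac{21\,d\,\gamma}{m}=21\,d\,\gamma\,\frac wL<1 .$$
*Then the iterates $x^k$, with laws $\nu_k$, have the following properties.*

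*(a) For every starting point $x^0$, one can couple $x^k$ with $z\sim\pi$ so that*
$$\mathbb E\,|C^{-1/2}(x^k-z)|^2\le\beta^k\big(N+|C^{-1/2}(x^0-\mu)|^2\big).$$

*(b) For every initial law, $\mathrm{KL}(\nu_k\,\|\,\pi)\le\beta^k\,\mathrm{KL}(\nu_0\,\|\,\pi)$.*

*(c) The transition operator has norm at most $\beta$ on mean-zero functions in $L^2(\pi)$. Every integrated autocorrelation time is therefore at most $(1+\beta)/(1-\beta)$.*

For a problem of local least-squares form, $L=42\,d\,(\xi+l)$ gives $\beta=1/2$. Domain size, mesh, noise level and coefficients matter only through $\xi$. If $C$ is banded, the condition number plays no role. If $C$ is nearly banded with exponentially small errors, then by (1) the condition number enters only logarithmically, through the block size.

### 3.2 Characterization of the targets that can be sampled locally

Both hypotheses of Theorem 3.1 are necessary, and not only for the Gibbs sampler.

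**Theorem 3.2.** *There are constants $c_d,C_d>0$, depending only on $d$, such that every Gaussian distribution whose precision matrix has bandwidth $l$ satisfies*
$$c_d\,(\xi+\lambda)\ \le\ r_*+l\ \le\ C_d\,(\xi+\lambda).$$
*The upper bound is attained by the sampler of Section 3.1, with the shifts taken in a fixed cyclic order.*

Thus, if any local sampler has a dimension-independent rate on a family of such targets, then so does a block Gibbs sampler.

### 3.3 Banded covariance together with banded precision

It remains to decide whether $\lambda$ can be large when $\xi$ is small. In one dimension it cannot. There, a much stronger statement holds, which needs neither Gaussianity nor a banded precision matrix.

**Proposition 3.3.** *Let $(x_1,\dots,x_n)$ have any law $\pi$ under which $(x_i)_{i\le j}$ and $(x_i)_{i>j+l}$ are independent for every $j$. Redraw the blocks $\{j-l,\dots,j\}\cap\{1,\dots,n\}$ from their full conditionals, for $j=1,\dots,n$ in turn. For $\pi$-almost every starting point, the result has law $\pi$ exactly.*

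For a nondegenerate Gaussian the conclusion extends to all starting points by continuity. In higher dimensions one can apply the proposition with each $x_j$ a whole grid hyperplane. The blocks are then slabs that cross the domain. The next theorem shows that smaller blocks can fail completely.

Call $B\subset V$ *narrow* if there are two coordinate directions in each of which $B$ avoids six consecutive grid hyperplanes. Say that a random field $x'$ is *generated with range $r$* if each $x'_v$ is a function of $(\zeta_u)_{|u-v|\le r}$, for independent $\zeta_u$.

**Theorem 3.4.** *Let $d\ge2$, $n\ge14$ and $0<\eta<1/4$. There is a Gaussian distribution $\pi$ on $V$, with $2^{d+2}$ unknowns per site and $\kappa\le C_d\,n^{16}\eta^{-8}$, whose covariance and precision matrices both have bandwidth four, and which has the following properties.*

*(a) There is a linear observable $F$ of variance one such that $\operatorname{Var}(F\mid x_{V\setminus B})\le\eta^2$ for every narrow set $B$.*

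*(b) The law $\nu$ of any field generated with range $r\le n/2-7$ satisfies*
$$d_{\mathrm{TV}}(\nu,\pi)\ge1-6\,\eta^{1/32}.$$

*(c) $r_*>n/2-7$.*

The range in (b) and (c) is optimal up to an additive constant. Indeed, *every* distribution can be generated with range $\lfloor n/2\rfloor$, by placing all randomness at a central site.

Part (b) covers $k$ iterations, from a fixed state, of any sampler of range $r$ with $kr\le n/2-7$, even a biased one or one with local auxiliary variables. It also covers generative models whose total receptive field has radius at most $n/2-7$ and whose input is independent noise at the sites.

The example separates sampling from solving. The system $\Omega x=b$ is solved exactly by one application of the banded matrix $C$, yet drawing a sample requires communication across the domain.

### 3.4 Nonlinear problems

The positive result extends to targets whose curvature is comparable to that of a linear problem, however ill-conditioned that problem is.

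**Corollary 3.5.** *Let $\Omega$, $w$ and $m$ satisfy the hypotheses of Theorem 3.1 with $\beta\le1/2$. Let $p\propto e^{-U}$, where $U$ is twice continuously differentiable, $\nabla^2U$ has bandwidth $l$, and $\Omega\preceq\nabla^2U\preceq\Gamma\Omega$ everywhere. Then the sampler of Section 3.1, with target $p$, satisfies*
$$\mathrm{KL}(\nu_k\,\|\,p)\le\Big(1-\frac1{2\Gamma m}\Big)^k\,\mathrm{KL}(\nu_0\,\|\,p).$$

## 4. Discussion of assumptions and earlier work

### 4.1 Scope of the results

The sampler in [1] uses a fixed partition into disjoint blocks, and the condition number does matter for such samplers. Our blocks overlap from one iteration to the next.

Theorem 3.4 does not contradict the theorems of [1], since its condition number grows with $n$. By Theorem 3.1 with $\gamma=\kappa$, such growth is unavoidable. The theorem shows that the condition number does more than pass bandedness from $\Omega$ to $C$. It also controls the assembly length.

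The obstruction concerns locality and not arithmetic cost. For $d=2$, the slab sweep of Proposition 3.3 samples the example in $O(N)$ operations.

### 4.2 Connections with earlier work

The correspondence between Gaussian Gibbs samplers and iterative solvers is classical [7, 8, 9]. In that language, Lemma A.2 is a stable decomposition for a one-level Schwarz method [10]. Such decompositions are usually built by multiplying vectors by cutoff functions, which requires control of the coefficients or an additional coarse space [11]. We instead decompose a linear observable into local least-squares residuals. Averaging over shifted partitions is a standard device [12], and the benefit of overlapping blocks is known for state-space models [13].

For lattice spin systems, the equivalence of strong spatial mixing and fast local dynamics is well established [14]. Yin and Khemani [15] recently obtained spectral gaps from a weaker decay condition. Those results concern bounded spins and worst-case boundary values. Here the variables are unbounded, only unconditional correlations are used, and the constants do not involve the interaction strength. Feng, Sun and Yin [16] proved that distributed sampling can require a range comparable to the diameter, by exhibiting long-range correlations. In Theorem 3.4, any two sets at distance greater than four are exactly independent.

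It is known that a sparse positive semidefinite matrix need not be a sum of positive semidefinite matrices supported on cliques [17]. Our example must in addition have a banded inverse. Its algebraic source is Parimala's counterexample to a quadratic analogue of Serre's conjecture [18]: a positive definite polynomial matrix in two variables, with constant determinant, that is not congruent to a constant matrix. We arrived at (9) below by simplifying her matrix, but the proof uses none of that theory. To our knowledge, its consequences for sampling are new, as are Theorems 3.1 and 3.2.

## 5. Illustrations

### 5.1 Example 1: tridiagonal prior covariance

The evidence in [1] for the necessity of a moderate condition number is its Example 3. There, the prior covariance $C_0$ has $2$ on the diagonal and $-1$ next to it, and every second variable is observed with unit noise.

In this problem $HC_0H^T=2I$. The posterior covariance is therefore $C_0-\frac13C_0H^THC_0$, which has bandwidth two. By Proposition 3.3, one Gibbs sweep over consecutive triples gives an exact posterior sample for every $n$.

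### 5.2 Example 2: small observation noise

Let the prior be $\mathcal N(0,I)$ and the noise covariance $\sigma^2I$, with $\sigma\le1$. Suppose each row of $H$ involves a set of sites of diameter at most $l$, and $cI\preceq HH^T\preceq I$. Then $\Omega=I+\sigma^{-2}H^TH$ has local least-squares form. If $H$ has a null space, then $\kappa\ge c\sigma^{-2}$.

We have
$$C=I-\tfrac12\sum_{j\ge0}H^T\big(I-\tfrac12(HH^T+\sigma^2I)\big)^jH.$$
Keeping the terms with $j<k$ gives bandwidth $kl$ and an error of at most $c^{-1}e^{-ck/2}$. Since $\|\Omega\|\le2\sigma^{-2}$, inequality (1) yields
$$\xi\le l\,\Big\lceil\frac2c\log\frac4{c\sigma^2}\Big\rceil .$$
Blocks of side $O(\log(1/\sigma))$ therefore give the rate $1/2$ as $\sigma\to0$, on any domain.

### 5.3 Example 3: mesh refinement on a growing domain

Let each site collect the mesh nodes in a unit cell, and let all mesh edges have length at most $h\le1$. Suppose
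$$x^T\Omega x=\sum_{e=(i,j)}c_e(x_i-x_j)^2+\sum_ia_ix_i^2,\qquad c_e\ge0,\quad a_i>0,\quad a_i\ge h^2\sum_{e\ni i}c_e .$$
This includes the standard discretization of $2d-\nabla^2$. Point observations of any accuracy only increase the $a_i$. Here $\lambda=l=1$.

If $\operatorname{dist}(A,B)>3$, choose a $\frac23$-Lipschitz function $\chi$ with values in $[-1,1]$, equal to $1$ on $A$ and $-1$ on $B$. By the triangle inequality, multiplication by $\chi$ has norm at most $5/3$ in the $\Omega$-norm, and by duality also in the $C$-norm. For unit-variance linear observables $f$ on $A$ and $g$ on $B$, it follows that $\operatorname{Var}(f+g)\le\frac{25}9\operatorname{Var}(f-g)$. Their correlation is therefore at most $8/17$.

Hence $\xi\le3$, and the rate in Theorem 3.1 is uniform in both $h$ and $n$. This covers at once the two notions of high dimensionality that are contrasted in [1].

## 6. Summary and conclusions

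A Gaussian distribution with banded precision matrix can be sampled locally exactly when its correlation length and its assembly length are bounded, and a block Gibbs sampler then does as well as any local method, up to constants. Local least-squares problems have the smallest possible assembly length. For them, local correlations do imply fast local MCMC, with no assumption on the condition number. Without that structure the implication fails in two or more dimensions, even when covariance and precision are both exactly banded.

We have not optimized constants, and we have not addressed how to estimate $\xi$ in practice. For nonlinear problems we have only the sufficient condition of Corollary 3.5, and no characterization.

## Appendix A. Convergence rates

We take $\mu=0$. For $B\subset V$, let $C_B$ be the conditional covariance of $x$ given $x_{V\setminus B}$. It equals $(\Omega_{BB})^{-1}$, padded with zeros. Hence
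$$0\preceq C_B\preceq C,\qquad C_{B\cup B'}=C_B+C_{B'}\ \text{ if }\operatorname{dist}(B,B')>l.\tag{4}$$
Write $P_Sf=\mathbb E[f\mid x_S]$. If $f=a^Tx$, then $P_Sf$ is linear in $x_S$, and $\|P_Sf\|^2=a^T(C-C_{V\setminus S})a$. If moreover $f$ involves only sites at distance greater than $t$ from $S$, then $\|P_Sf\|\le\rho(t)\|f\|$.

### A.1 Three estimates

**Lemma A.1.** *For every integer $k\ge0$, $\rho(k(\xi+l))\le2^{-k}$.*

*Proof.* Let $\operatorname{dist}(A,B)>t+t'+l$, and put $S=\{v:\ t<\operatorname{dist}(v,A)\le t+l\}$. Since $\Omega$ has bandwidth $l$, the vectors $x_A$ and $x_B$ are conditionally independent given $x_S$. Also $\operatorname{dist}(A,S)>t$ and $\operatorname{dist}(B,S)>t'$. For linear observables $f$ on $A$ and $g$ on $B$,
$$\mathbb E[fg]=\mathbb E[P_Sf\,P_Sg]\le\rho(t)\rho(t')\|f\|\|g\|.$$
Thus $\rho(t+t'+l)\le\rho(t)\rho(t')$. The claim follows by induction from $\rho(0)\le1$ and $\rho(\xi)\le1/2$. ∎

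The next lemma says that, on average over the shifts, the corridors carry little information about any linear observable.

**Lemma A.2.** *Under the hypotheses of Theorem 3.1,*
$$\frac1m\sum_{s=0}^{m-1}\big(C-C_{V\setminus S_s}\big)\preceq\beta\,C.\tag{5}$$

*Proof.* Stack the $G_v$ into a matrix $G$, so that $\Omega_0=G^TG$. Given $f=a^Tx$, put $b=G\Omega_0^{-1}a$, with components $b_v$. By (2),
$$f=\sum_vb_v^TG_vx,\qquad|b|^2=a^T\Omega_0^{-1}a\le\gamma\|f\|^2,\qquad GCG^T\preceq G\Omega_0^{-1}G^T\preceq I.\tag{6}$$

An empty $S_s$ contributes nothing to (5). For the other shifts and $j\ge0$, define
$$T_{s,j}=\{v:\ jw\le\operatorname{dist}(v,S_s)<(j+1)w\},\qquad f_{s,j}=\sum_{v\in T_{s,j}}b_v^TG_vx .$$
By (6), $f=\sum_jf_{s,j}$ and $\|f_{s,j}\|^2\le\sum_{v\in T_{s,j}}|b_v|^2$.

For $j\ge1$, the observable $f_{s,j}$ involves only sites at distance at least $jw-\tau>(j-1)w$ from $S_s$. Since $w\ge\xi+l$, Lemma A.1 gives $\|P_{S_s}f_{s,j}\|\le c_j\|f_{s,j}\|$, where $c_0=1$ and $c_j=2^{1-j}$ for $j\ge1$. As $\sum_jc_j=3$, the Cauchy–Schwarz inequality yields
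$$\|P_{S_s}f\|^2\le3\sum_{j\ge0}c_j\sum_{v\in T_{s,j}}|b_v|^2 .$$

Now fix $v$ and $j$. If $v\in T_{s,j}$, then $jw\le\operatorname{dist}(v_i,J_t)<(j+1)w$ for some direction $i$ and some $t\equiv s$ (mod $m$). The intervals $J_t$ have spacing $w$ and length $l<w$. For each $i$ there are therefore at most three such $t$ if $j=0$, and at most two if $j\ge1$. Summing over $s$,
$$\sum_s\|P_{S_s}f\|^2\le3\Big(3d+2d\sum_{j\ge1}c_j\Big)|b|^2=21\,d\,|b|^2\le21\,d\,\gamma\,\|f\|^2 .$$
This is (5). ∎

For $Q\subset V$, let $Q^r$ be the set of sites within distance $r$ of $Q$.

**Lemma A.3.** *Let $K$ be a $\pi$-invariant kernel of range $r$, and let $\{Q\}$ be a partition of $V$. Then for $f=a^Tx$,*
$$\|f\|^2-\|Kf\|^2\le\sum_Qa^TC_{Q^r}a .$$

*Proof.* Let $x\sim\pi$, and let $x'\sim\pi$ be the next state. The left side equals $\mathbb E\operatorname{Var}(f(x')\mid x)$. Given $x$, the value $f(x')$ is a function of the independent vectors $\zeta_Q$. The Efron–Stein inequality [19] therefore bounds the left side by
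$$\sum_Q\mathbb E\operatorname{Var}\big(f(x')\mid x,\zeta_{V\setminus Q}\big).$$
The pair $(x,\zeta_{V\setminus Q})$ determines $x'_{V\setminus Q^r}$. Each term is thus at most $\mathbb E\operatorname{Var}(f(x')\mid x'_{V\setminus Q^r})=a^TC_{Q^r}a$. ∎

### A.2 Proofs of the positive results

*Proof of Theorem 3.1.* Write $C_s=C_{V\setminus S_s}$.

(a) The update with shift $s$ is $x'=x-C_s\Omega x+\zeta$, with $\zeta\sim\mathcal N(0,C_s)$. Run a second chain from $z^0\sim\pi$ with the same shifts and noise, so that $z^k\sim\pi$. The difference $e$ of the two chains is mapped to $e'=e-C_s\Omega e$. Since $C_s\Omega C_s=C_s$,
$$e'^T\Omega e'=(\Omega e)^T(C-C_s)(\Omega e).$$
By (5), the average of this quantity over $s$ is at most $\beta\,e^T\Omega e$. Initially $\mathbb E\,e^T\Omega e=N+|C^{-1/2}x^0|^2$, which proves (a).

(b) We use the entropy form of the Brascamp–Lieb inequality [20, 21]. It states that if orthogonal projections $\Pi_j$ and weights $\alpha_j>0$ satisfy $\sum_j\alpha_j\Pi_j=I$, then
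$$\sum_j\alpha_j\,\mathrm{KL}(\Pi_j\nu\,\|\,\Pi_j\mathcal N)\le\mathrm{KL}(\nu\,\|\,\mathcal N)$$
for every law $\nu$. Here $\mathcal N$ is the standard Gaussian and $\Pi_j\nu$ is the image measure. The inequality remains true if $\sum_j\alpha_j\Pi_j\preceq I$, since one can complete the sum with rank-one projections and discard their nonnegative terms.

In the coordinates $C^{-1/2}x$, observing $x_{S_s}$ amounts to observing the orthogonal projection $\Pi_s=I-C^{-1/2}C_sC^{-1/2}$. By (5) we may take $\alpha_s=1/(m\beta)$. With subscripts denoting marginals, this gives
$$\frac1m\sum_s\mathrm{KL}(\nu_{S_s}\,\|\,\pi_{S_s})\le\beta\,\mathrm{KL}(\nu\,\|\,\pi).\tag{7}$$
After an update with shift $s$, the divergence from $\pi$ equals $\mathrm{KL}(\nu_{S_s}\|\pi_{S_s})$. Convexity of the divergence now proves (b).

(c) Apply (7) to $\nu=(1+\epsilon f)\pi$, with $f$ bounded and of mean zero, and let $\epsilon\to0$. By density,
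$$\frac1m\sum_s\|P_{S_s}f\|^2\le\beta\|f\|^2\tag{8}$$
for all mean-zero $f\in L^2(\pi)$. The left side is the quadratic form of the transition operator $\frac1m\sum_sP_{S_s}$, which is self-adjoint and positive semidefinite. ∎

*Proof of Theorem 3.2.*

*Upper bound.* Take $\tau=\lambda$, $\gamma=2$, $w=\xi+\lambda$ and $m=84d$, so that $\beta=1/2$. For mean-zero $f_0$, put $f_{s+1}=P_{S_s}f_s$ for $s=0,\dots,m-1$. Since $(I-P_{S_s})f_{s+1}=0$,
$$\|(I-P_{S_s})f_m\|^2\le\|f_m-f_{s+1}\|^2\le m\sum_{t=0}^{m-1}\|f_{t+1}-f_t\|^2=m\big(\|f_0\|^2-\|f_m\|^2\big).$$
By (8), the average of the left side over $s$ is at least $\|f_m\|^2/2$. Hence $(1+\frac1{2m})\|f_m\|^2\le\|f_0\|^2$, and $4m$ cycles achieve (3). Each update has range at most $L=mw$, so $r_*\le4m^3(\xi+\lambda)$. Finally, $l\le\lambda$.

*Lower bound.* Let $K$ be $\pi$-invariant, have range $r$, and satisfy (3). Put $u=r+l$.

If $\operatorname{dist}(A,B)>2r$, then $x'_A$ and $x'_B$ are conditionally independent given $x$. For linear observables on $A$ and $B$, we get $\mathbb E[fg]=\mathbb E[Kf\,Kg]\le\frac14\|f\|\|g\|$. Hence $\xi\le2u$.

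Next, partition $V$ into cubes $Q$ of side $2u$, truncated at the boundary. Lemma A.3 and (3) give $\frac34C\preceq\sum_QC_{Q^r}$. Sort the cubes into $2^d$ classes by the parities of their positions. Within a class, the sets $Q^r$ are at mutual distance greater than $l$, so (4) gives $\sum_QC_{Q^r}\preceq2^dC$. Therefore
$$\Omega_0:=2^{-d}\sum_Q\Omega\,C_{Q^r}\,\Omega\qquad\text{satisfies}\qquad\Omega_0\preceq\Omega\preceq2^{d+1}\Omega_0 .$$
Each summand is positive semidefinite and involves only sites within distance $3u$ of any given site of $Q$. So $\Omega$ is $(3u,2^{d+1})$-assembled.

To reduce the factor to two, apply Lemma A.2 with $w=5u$ and $m=84\,d\,2^d$, for which $\beta=1/2$. Together with (4), it gives
$$\tfrac12\Omega\preceq\frac1m\sum_s\Omega\,C_{V\setminus S_s}\,\Omega\preceq\Omega .$$
By (4), the middle matrix is a sum of matrices $\frac1m\Omega C_B\Omega$ over boxes $B$. Each involves only sites within distance $L$ of a site of $B$. Hence $\lambda\le L=420\,d\,2^du$. ∎

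*Proof of Proposition 3.3.* Let $E_j$ denote conditional expectation given $(x_i)_{i<j-l}$ and $(x_i)_{i>j}$. Suppose $g$ is a function of $(x_i)_{i\ge j}$. These variables are independent of $(x_i)_{i<j-l}$, so $E_jg=\mathbb E[g\mid(x_i)_{i>j}]$.

By induction, $E_n\cdots E_1f=\mathbb Ef$ for all $f\in L^2(\pi)$. Taking adjoints gives $E_1\cdots E_nf=\mathbb Ef$, and $E_1\cdots E_n$ is the transition operator of the sweep. ∎

*Proof of Corollary 3.5.* We use the following result of Ascolani, Lavenant and Zanella [4]. If $\tilde p\propto e^{-\tilde U}$ on a product of $m$ Euclidean spaces, and $\alpha I\preceq\nabla^2\tilde U\preceq\alpha'I$ with $\alpha>0$, then every law $\tilde\nu$ satisfies
$$\frac1m\sum_s\mathrm{KL}(\tilde\nu_{-s}\,\|\,\tilde p_{-s})\le\Big(1-\frac{\alpha}{\alpha'm}\Big)\mathrm{KL}(\tilde\nu\,\|\,\tilde p),$$
where $-s$ denotes the marginal that omits block $s$.

Give $\mathbb R^N$ the inner product defined by $\Omega$. Let $X_s$ be the subspace of vectors that vanish on $S_s$. The orthogonal projection onto $X_s$ is $C_s\Omega$. On $\bigoplus_sX_s$ define $Tz=m^{-1/2}\sum_sz_s$. By (4) and (5), $TT^*=\frac1m\sum_sC_s\Omega$ has spectrum in $[\frac12,1]$.

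Let $z^\circ$ be the projection of $z$ onto $\ker T$, and put $\tilde U(z)=U(Tz)+\frac12|z^\circ|^2$. Its Hessian has spectrum in $[\frac12,\Gamma]$, and $Tz\sim p$ under $\tilde p$. Lift a law $\nu$ of finite divergence to $\tilde\nu=\frac{d\nu}{dp}(Tz)\,\tilde p$, which has the same divergence from $\tilde p$.

The restriction of $Tz$ to $S_s$ does not depend on $z_s$. By data processing, $\mathrm{KL}(\nu_{S_s}\|p_{S_s})\le\mathrm{KL}(\tilde\nu_{-s}\|\tilde p_{-s})$. Thus (7) holds for $p$, with $1-1/(2\Gamma m)$ in place of $\beta$, and we conclude as in Theorem 3.1(b). ∎

## Appendix B. A local Gaussian field that cannot be sampled locally

### B.1 Construction

We first work with complex functions on the torus $\mathbb T=(\mathbb Z/2n\mathbb Z)^d$. Let
$$(\delta_jg)(u)=\tfrac12\big(g(u+e_j)-g(u-e_j)\big),\qquad\omega_j=e^{\mathrm i\pi j/d},\qquad M=\frac{d^3n^2}{2\eta},$$
and define
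$$D=M\sum_{j=1}^d\omega_j\delta_j,\qquad D^*=-M\sum_{j=1}^d\bar\omega_j\delta_j,\qquad\Delta=D^*D .$$
These operators commute, and $\|D\|\le dM$. For $d=2$, $D$ is a discrete Cauchy–Riemann operator. On pairs $(\phi,\psi)$ of complex functions, set
$$C=\begin{pmatrix}I+\Delta&(D^*)^3\\D^3&I-\Delta+\Delta^2\end{pmatrix},\qquad\Omega=\begin{pmatrix}I-\Delta+\Delta^2&-(D^*)^3\\-D^3&I+\Delta\end{pmatrix}.\tag{9}$$

The identity $(I+\Delta)(I-\Delta+\Delta^2)=I+\Delta^3$ shows that $C\Omega=I$. Both matrices have bandwidth four on $\mathbb T$. If $z$ is the Fourier symbol of $D$, then the symbol of $C$ is Hermitian, with determinant $1$ and trace $2+|z|^4$. Hence $C$ is positive definite, and
$$\kappa\le(2+d^4M^4)^2\le C_d\,n^{16}\eta^{-8}.$$

Identify $\mathbb C^2$ with $\mathbb R^4$. Then $C$ is a real symmetric positive definite matrix. Let $x=(\phi,\psi)$ be the centered Gaussian field with this covariance, so that $\operatorname{Var}(\operatorname{Re}\langle a,x\rangle)=\langle a,Ca\rangle$. Define
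$$F=|\mathbb T|^{-1/2}\operatorname{Re}\sum_{u\in\mathbb T}\psi(u).$$
Since $D$ and $D^*$ annihilate constants, $\operatorname{Var}F=1$.

Finally, fold $\mathbb T$ onto $V$ by applying $u\mapsto\min(u,2n+1-u)$, for $u\in\{1,\dots,2n\}$, to each coordinate. A site of $V$ collects the unknowns of its $2^d$ preimages. Folding does not increase distances, so both matrices still have bandwidth four. This defines $\pi$.

**Lemma B.1.** *For $g:\mathbb T\to\mathbb C$, let $a_g=\big(D^*(I-\Delta)g,\ D^2g\big)$. Then $\langle a_g,Ca_g\rangle=|Dg|^2$.*

*Proof.* The two components of $Ca_g$ are
$$D^*(I-\Delta^2)g+D^*\Delta^2g=D^*g,\qquad D^2(\Delta-\Delta^2)g+D^2(I-\Delta+\Delta^2)g=D^2g .$$
Therefore $\langle a_g,Ca_g\rangle=\langle g,(\Delta-\Delta^2)g\rangle+\langle g,\Delta^2g\rangle=|Dg|^2$. ∎

### B.2 Proof of Theorem 3.4

(a) Let $B$ be narrow in the directions $j\ne k$, and let $\tilde B\subset\mathbb T$ be its preimage. In each of these directions, $\tilde B$ avoids six consecutive residues. Cut the torus in the middle of them. This gives integer coordinates $t_j,t_k\in\{0,\dots,2n-1\}$ such that $3\le t_j,t_k\le2n-4$ on $\tilde B$. Put
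$$\sigma=\omega_j\bar\omega_k-\omega_k\bar\omega_j,\qquad g=\frac{(\bar\omega_kt_j-\bar\omega_jt_k)^2}{2M^2\sigma^2}.$$
Since $|\sigma|\ge2\sin(\pi/d)\ge4/d$, we have $|g(u)|\le d^2n^2/(2M^2)$ at every point of $\mathbb T$.

Centered differences differentiate quadratic polynomials exactly. As a polynomial on $\mathbb Z^d$, $g$ therefore satisfies $D^*g=0$ and $D^2g=1$. The stencils in $a_g$ have radius at most three, so at points of $\tilde B$ they do not cross the cuts. Hence $a_g=(0,1)$ on $\tilde B$.

It follows that $F-|\mathbb T|^{-1/2}\operatorname{Re}\langle a_g,x\rangle$ is a function of $x_{V\setminus B}$. By Lemma B.1,
$$\operatorname{Var}(F\mid x_{V\setminus B})\le\frac{|Dg|^2}{|\mathbb T|}\le(dM)^2\Big(\frac{d^2n^2}{2M^2}\Big)^2=\eta^2 .$$

For the remaining parts, split $V$ into four sets $Q_1,\dots,Q_4$, according to whether each of the first two coordinates exceeds $n/2$. If $r\le n/2-7$, then each $Q_j^r$ is narrow.

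(b) Let $F_j=\mathbb E_\pi[F\mid x_{V\setminus Q_j^r}]$, a linear function of $x_{V\setminus Q_j^r}$. Put $\delta=\sqrt\eta$ and
$$\mathcal G=\{x:\ |F(x)-F_j(x)|\le\delta\ \text{ for }j=1,\dots,4\}.$$
By (a) and Chebyshev's inequality, $\pi(\mathcal G^c)\le4\eta$.

Write the generated field as $x'(Z)$, where $Z=(Z_1,\dots,Z_4)$ and $Z_j=\zeta_{Q_j}$. Note that $F_j(x'(Z))$ does not depend on $Z_j$. Write the common part of the two laws as $\nu\wedge\pi=h\nu$, with $0\le h\le1$. Its total mass is $\alpha=1-d_{\mathrm{TV}}(\nu,\pi)$. The weight $W(Z)=(h\mathbf 1_{\mathcal G})(x'(Z))$ takes values in $[0,1]$, and $\mathbb EW\ge\alpha-4\eta$.

Let $Z'$ be an independent copy of $Z$. For $I\subset\{1,2,3,4\}$, let $Z^I$ be $Z$ with the components in $I$ replaced by those of $Z'$. Applying the Cauchy–Schwarz inequality once in each component gives the standard box-norm bound
$$\mathbb E\prod_IW(Z^I)\ge(\mathbb EW)^{16}.\tag{10}$$

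Suppose the product in (10) is positive. Then all sixteen fields $x'(Z^I)$ lie in $\mathcal G$. Replacing $Z_j$ by $Z_j'$ leaves $F_j$ unchanged, and so changes $F$ by at most $2\delta$. After four replacements, $|F(x'(Z))-F(x'(Z'))|\le8\delta$.

Now bound all factors in (10) by one, except $W(Z)$ and $W(Z')$. Since $Z$ and $Z'$ are independent and $h\nu\le\pi$,
$$(\mathbb EW)^{16}\le(\pi\otimes\pi)\{(x,\hat x):\ |F(x)-F(\hat x)|\le8\delta\}\le5\delta .$$
The last step holds because $F(x)-F(\hat x)\sim\mathcal N(0,2)$ has density below $0.3$. Therefore $\alpha\le4\eta+(5\sqrt\eta)^{1/16}\le6\,\eta^{1/32}$.

(c) If $K$ is $\pi$-invariant with range $r\le n/2-7$, then Lemma A.3 and part (a) give $\|KF\|^2\ge1-4\eta^2>1/4$. So (3) fails. ∎
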